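# Inference using noisy degree partitions: lossless private synthetic graphs and the exponent 3/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an unlabeled graph drawn from the β-model, the degree partition is a sufficient statistic. We ask how small the privacy parameter $\varepsilon$ can be if an edge differentially private mechanism must release an unlabeled graph whose law agrees with that of the confidential one, up to vanishing total variation and uniformly over bounded $\beta$. On $n$ nodes the answer is $n^{-3/8}$, up to logarithmic factors. More generally, it is $\kappa^{1/4}n^{-1/2}$ when the node parameters occupy $\kappa$ intervals of length $n^{-1/2}$. One algorithm attains this for every $\kappa$ by post-processing the usual discrete Laplace release. Below the threshold every mechanism fails, even under approximate differential privacy. The main tool is a total variation inequality for sorted samples of independent, nonidentically distributed variables.

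## 1. Introduction and motivation

Many network analyses never use the names of the nodes. Degree distributions, subgraph counts, spectra and the usual goodness-of-fit statistics are all functions of the unlabeled graph. Under the β-model [Chatterjee, Diaconis and Sly (2011)], the information in the unlabeled graph is carried by the *degree partition*, the list of degrees in nonincreasing order. Deleting names gives no formal protection, however, so a curator may still wish to release this object under differential privacy [Dwork et al. (2006)].

Karwa and Slavković (2016) add discrete Laplace noise to the degree sequence and project the result onto the graphical sequences. They prove that the resulting estimator of $\beta$ is consistent and asymptotically normal when $\varepsilon=\Omega((\log n)^{-1/2})$, and conclude that privacy is asymptotically free. Later work treats generalized models [Fan, Zhang and Yan (2020)], noise on edges [Chang et al. (2024)] and minimax risk [Mandal and Nandy (2026)]. These results concern estimation of the labeled vector $\beta$. For degree partitions, Hay et al. (2009) and Karwa and Slavković (2016, Section 5) post-process the noisy values by isotonic regression and projection. Their guarantees concern $L_1$ or $L_2$ distances and do not describe the law of the released graph.

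We ask when privacy is free for *every* analysis of the unlabeled graph at once. The synthetic graph should have asymptotically the same law as the real one, whatever the unknown $\beta$. An analyst could then ignore the mechanism, and every test or confidence set would keep its level, power and coverage. To our knowledge this question has not been studied. Our contributions are as follows.

1. Theorem 1 bounds the total variation distance between two sorted samples with independent coordinates. When the perturbations of the marginals nearly cancel, the sample size in the usual bound is replaced by a count of occupied cells.

2. Theorem 2 shows that Algorithm 2 is lossless in the above sense once $\varepsilon\ge Cn^{-3/8}\log^6 n$. It tolerates smaller $\varepsilon$ when the nodes are less heterogeneous, without being told so.

3. Theorem 3 shows that if $\varepsilon=o(n^{-3/8}(\log n)^{-1/8})$, then the worst-case distance tends to one for every mechanism. The two theorems match up to logarithms at every polynomial level of heterogeneity (Corollary 1).

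Several ideas come from elsewhere. Total variation as a criterion for synthetic data appears in private sampling [Raskhodnikova et al. (2021)] and in sample amplification [Axelrod et al. (2022)]. Our lower bound follows the latter in comparing Bayes losses under a prior. Restoring a noisy *marginal* distribution by half of the Tweedie shrinkage is studied by Liang (2025), and our repair step is a discrete, randomized relative of that idea. Discrete Laplace noise can be inverted by a second difference; see Hillebrand et al. (2026) for unbiased estimation from such releases. Han and Niles-Weed (2024) and Liang and Han (2025) compare a permuted independent sample with an i.i.d. one. Their divergence bounds grow with the range of the means, so they do not give the vanishing distance needed here.

Section 2 contains the results on degree partitions that do not involve privacy, and Section 3 defines the privacy and utility criteria. Section 4 gives the algorithm and Section 5 the lower bound. Section 6 lists open questions. The main proofs are in Section 7.

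## 2. Statistical inference with degree partitions

For a vector $x$, let $\bar x$ be its nonincreasing rearrangement. For a simple graph $G$ on $\{1,\dots,n\}$, let $d$ be its degree sequence, $\bar d$ its degree partition and $[G]$ its isomorphism class. We write $\mathrm{TV}(X,Y)$ for the total variation distance between the laws of $X$ and $Y$, and put $\ell=\log n$. A constant $L>0$ is fixed throughout. Positive constants $c,C$ may depend on $L$ and change from line to line.

### 2.1. The β-model without labels

Let $\sigma(x)=e^x/(1+e^x)$. In the β-model, the edges $\{i,j\}$ occur independently with probabilities $\sigma(\beta_i+\beta_j)$. The expected degrees are $\mu_i=\sum_{j\ne i}\sigma(\beta_i+\beta_j)$.

**Definition 1 (Heterogeneity).** $\Theta_n(\kappa)$ is the set of $\beta\in[-L,L]^n$ whose coordinates can be covered by at most $\kappa$ intervals of length $n^{-1/2}$.

The length $n^{-1/2}$ is the order of the standard error of one $\beta_i$. For $\kappa=2L\sqrt n+1$, the set $\Theta_n(\kappa)$ is the whole cube.

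To *complete* a nonincreasing integer vector, replace it by a nearest graphical partition, draw a graph uniformly among those with these degrees, and forget the labels. The first step can be done by Algorithm 2 of Karwa and Slavković (2016).

**Proposition 1.** *Let $G$ follow the β-model. If $[G^*]$ is the completion of a random vector $Y$, then $\mathrm{TV}([G^*],[G])\le \mathrm{TV}(Y,\bar d)$.*

Indeed, $G$ is uniform given $d$, and the law of its isomorphism class does not change when $d$ is permuted. So the completion of $\bar d$ has the law of $[G]$, and a Markov kernel cannot increase total variation.

### 2.2. Comparing sorted samples

Fix an integer $h\ge1$. For functions on $\mathbb Z$, put
$$\nabla g(x)=g(x+h)-g(x),\qquad \partial u(x)=u(x-h)-u(x).$$
Adding $\partial u$ to a probability mass function (p.m.f.) moves a signed mass $u(x)$ from $x$ to $x+h$, for each $x$. We call $u$ a *flow*.

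**Theorem 1.** *Let $\pi_1,\dots,\pi_N$ be strictly positive p.m.f.s on a finite integer interval $\mathcal X$. Let $\Omega$ and $\Omega+h$ be subsets of $\mathcal X$, and let $u_1,\dots,u_N$ be supported on $\Omega$. Suppose that $\Lambda\ge1$, $\zeta\le1/(4\Lambda)$ and*
$$\pi_i(x)\le\Lambda\pi_i(x+k),\qquad |u_i(x)|\le\zeta\pi_i(x)$$
*for all $i$, all $x\in\Omega$ and $0\le k\le h$. Let $X$ and $Y$ have independent coordinates with p.m.f.s $\pi_i$ and $\pi_i+\partial u_i$, respectively. Then*
$$\mathrm{TV}(\bar X,\bar Y)\le12\Lambda\left\{\zeta\sqrt{\frac{|\Omega|}{h}}+\left(\sum_{x\in\Omega}\frac{(\sum_iu_i(x))^2}{\sum_i\pi_i(x)}\right)^{1/2}\right\}.$$

Without sorting, the distance can be of order $\min(1,\zeta\sqrt N)$. After sorting, $N$ is replaced by the number of cells of width $h$, provided that the *total* flow is small. This matters because the total flow can be estimated from data, whereas the individual flows cannot.

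### 2.3. Reduction to independent degrees

Degrees are dependent, and their sum is even. For $G(n,p)$, McKay and Wormald (1997) approximate them by a mixture of independent binomials conditioned on parity. For the β-model we use a signed mixture.

For a product law $Q$ on $\{0,\dots,n-1\}^n$, let $Q_t(x)\propto e^{t\cdot x}Q(x)$ be its tilt by $t\in\mathbb R^n$. Let $Q^{\mathrm e}(x)$ equal $2Q(x)$ if $\sum_i x_i$ is even and $0$ otherwise.

**Proposition 2.** *For each $n$ in an infinite set, let $\beta\in[-L,L]^n$. Let $P$ be the law of $d$ and $Q$ the product of its marginals. There is a subsequence along which the following holds. For every $\zeta>0$ there are real numbers $c_1,\dots,c_M$, not depending on $n$, and vectors $t_1,\dots,t_M$ with $\|t_j\|_\infty=O(1/n)$, such that*
$$\limsup_n\Big\|P-\sum_{j=1}^Mc_j(Q_{t_j})^{\mathrm e}\Big\|_1\le\zeta .$$

## 3. Edge differential privacy

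**Definition 2.** A mechanism $\mathcal Q$ is $(\varepsilon,\delta)$-edge differentially private if $\mathcal Q(S\mid G)\le e^\varepsilon\mathcal Q(S\mid G')+\delta$ for every event $S$ and all graphs $G,G'$ that differ in one edge. When $\delta=0$ we call it $\varepsilon$-edge differentially private.

Let $\alpha=e^{-\varepsilon/2}$. *Discrete Laplace noise* has p.m.f. $\frac{1-\alpha}{1+\alpha}\alpha^{|x|}$ on $\mathbb Z$. Adding independent copies to the degrees is $\varepsilon$-edge differentially private, and so is any randomized function of the result [Karwa and Slavković (2016), Lemmas 1 and 2].

**Definition 3 (Lossless release).** Let $\mathcal Q$ map a graph $G$ to an unlabeled graph $[G^*]$ on $n$ nodes. Its loss at $\beta$ is
$$\mathcal L(\mathcal Q,\beta)=\mathrm{TV}([G^*],[G]),$$
where $G$ follows the β-model. A sequence of mechanisms is *lossless* on $\Theta_n(\kappa_n)$ if its maximal loss there tends to zero.

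The loss compares laws, and does not require $G^*$ to share edges with $G$. The difficulty is that the mechanism sees only one graph and must reproduce its law for every $\beta$.

## 4. Releasing lossless synthetic graphs

Sorting the noisy degrees is not enough. At $\beta=0$, the statistic $\sum_i(d_i-\frac{n-1}2)^2$ has standard deviation $O(n^{3/2})$. Noise raises its mean by order $n/\varepsilon^2$, which is detected when $\varepsilon=o(n^{-1/4})$. We remove this extra spread by moving a small random fraction of the noisy degrees toward more crowded values.

### 4.1. Repairing a noisy sample

Set
$$h=\lceil \sqrt n\,\ell^{-3/2}\rceil,\quad m=\lceil\ell\rceil,\quad a=\frac{\alpha}{(1-\alpha)^2}\le\frac4{\varepsilon^2},\quad \tau=\frac a{h^2},\quad \eta=\min\{\tfrac12,\tau\ell^4\}.$$
Let $\iota$ be the unit mass at zero, and let $*$ denote convolution on $\mathbb Z$. Define the kernels
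$$T(x)=\frac{(h-|x|)^+}{h^2},\qquad S=\sum_{k=0}^{m-1}(\iota-T)^{*k},\qquad K=T*S,\qquad H=S*K .$$
Thus $K=\iota-(\iota-T)^{*m}$ is a smoothing kernel of high order.

**Algorithm 1 (Repair).** *Input:* an integer sample $z$ and a reference sample $z'$.

1. Let $N(x)$ count the entries of $z'$ equal to $x$. Put $\hat F=K*N$ and $\hat J=\tau\nabla(H*N)$.
2. Put
$$\rho_+(x)=\min\Big\{\eta,\frac{\hat J(x)^+}{\hat F(x)}\Big\},\qquad \rho_-(x)=\min\Big\{\eta,\frac{\hat J(x)^-}{\hat F(x+h)}\Big\}.$$
Here $b^\pm=\max(\pm b,0)$, and a ratio with nonpositive denominator is read as $0$.
3. Treat the entries of $z$ independently. An entry at $x$ moves to $x+h$ with probability $\rho_+(x)$, moves to $x-h$ with probability $\rho_-(x-h)$, and otherwise stays. Return the result.

### 4.2. The mechanism and its asymptotic properties

**Algorithm 2.** *Input:* a graph $G$ and $\varepsilon>0$. *Output:* an unlabeled graph.

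1. Add independent discrete Laplace noise to $d$, giving $z$.
2. Split the nodes into sets $A$ and $B$ by independent fair coins.
3. Repair $z_B$ with reference $z_A$, giving $y_B$.
4. Add fresh discrete Laplace noise to $y_B$, giving $z'$. Repair $z_A$ with reference $z'$, giving $y_A$.
5. If the sum of $y=(y_A,y_B)$ is odd, add one to a uniformly chosen entry.
6. Return the completion of $\bar y$.

**Theorem 2 (Lossless release).** *Algorithm 2 is $\varepsilon$-edge differentially private. Suppose that $\kappa_n\ge1$, $\varepsilon_n\to0$ and*
$$\varepsilon_n\ge\kappa_n^{1/4}n^{-1/2}\log^6n. \tag{4.1}$$
*Then Algorithm 2 is lossless on $\Theta_n(\kappa_n)$.*

*Remarks.*

1. The algorithm uses neither $L$ nor $\kappa_n$. Steps 2–5 take $O(n^2)$ arithmetic operations. The assumption $\varepsilon_n\to0$ is harmless, since a curator may spend less than the available budget.

2. Only the multiset of noisy degrees matters. The algorithm can therefore start from the same noisy partition as the procedures of Hay et al. and of Karwa and Slavković.

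3. The noise on each degree may have size $n^{3/8-o(1)}$, while consecutive entries of $\bar d$ differ by at most one on average. Even so, the output reproduces the law of fine features, such as the number of distinct degrees.

## 5. Limits of private release

**Theorem 3 (Lower bound).** *Suppose that $\kappa_n\to\infty$ and*
$$\varepsilon_n+\delta_n=o\Big(\min\{\kappa_n,\sqrt{n/\log n}\}^{1/4}\,n^{-1/2}\Big).$$
*Then every sequence of $(\varepsilon_n,\delta_n)$-edge differentially private mechanisms satisfies*
$$\sup_{\beta\in\Theta_n(\kappa_n)}\mathcal L(\mathcal Q_n,\beta)\to1 .$$

The mechanisms here may use the whole labeled graph and unlimited computation. Theorems 2 and 3 together answer our question.

**Corollary 1.** *Let $\varepsilon_n=n^{-\gamma}$ with $\gamma>0$. With the infimum taken over all $\varepsilon_n$-edge differentially private mechanisms,*
$$\inf_{\mathcal Q}\ \sup_{\beta\in[-L,L]^n}\mathcal L(\mathcal Q,\beta)\longrightarrow\begin{cases}0,&\gamma<3/8,\\ 1,&\gamma>3/8.\end{cases}$$
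*On $\Theta_n(n^b)$, for $0<b\le1/2$, the same holds with $3/8$ replaced by $1/2-b/4$.*

*Remarks.*

1. Requiring the output to be a graph is no restriction. Any private release followed by a randomized reconstruction of $[G]$ is a mechanism covered by Theorem 3. So below the threshold, every private release has asymptotically maximal Le Cam deficiency with respect to $[G]$.

2. The exponent has a simple reading. Privacy inflates the variance of a degree by a fraction of order $1/(n\varepsilon^2)$. Across $\kappa$ distinguishable groups of nodes, an inflation of $\kappa^{-1/2}$ is detectable, and there is room for about $\sqrt n$ groups.

3. The result depends on forgetting the labels. The same proof shows that the law of the *labeled* graph cannot be reproduced over the cube when $\varepsilon_n=o(n^{-1/4})$; see the end of Section 7.4.

## 6. Conclusions and future work

For bounded parameters, all inference from an unlabeled β-model graph survives edge differential privacy down to $\varepsilon=n^{-3/8+o(1)}$, and no further. The discrete Laplace release already contains the information needed to reach this limit.

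A factor of order $(\log n)^{49/8}$ separates our two bounds, and we do not determine the exact logarithmic order. The tuning of Algorithm 1 was chosen to simplify the proof, and we make no claim about small networks. Sparse graphs would require a replacement for Proposition 2. We also do not know whether the Isotone–Havel–Hakimi procedure of Karwa and Slavković is lossless for any $\varepsilon_n\to0$.

## 7. Proofs

In Sections 7.2–7.4, $n$ is sufficiently large. We use twice that, in the β-model,
$$\operatorname{Var}\{(d_i-\mu_i)^2\}=O(n^2),\qquad \operatorname{Cov}\{(d_i-\mu_i)^2,(d_j-\mu_j)^2\}=O(1)\quad(i\ne j). \tag{7.1}$$
The covariance equals the variance of the squared centered indicator of the edge $\{i,j\}$.

### 7.1. Proof of Theorem 1

The hypotheses give $|\partial u_i|\le\zeta(1+\Lambda)\pi_i\le\pi_i/2$. So for $t\in[0,1]$, the function $\nu_i=\pi_i+t\,\partial u_i$ is a p.m.f., and
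$$\pi_i(x)\le2\Lambda\nu_i(x+k)\qquad(x\in\Omega,\ 0\le k\le h). \tag{7.2}$$
Let $\phi:\mathcal X^N\to[0,1]$ be symmetric, and let $E$ denote expectation under $\bigotimes_i\nu_i$. It suffices to bound $|\frac d{dt}E\phi|$ by the stated quantity.

Define the first two orders of the Hoeffding decomposition [see Efron and Stein (1981)] by
$$E[\phi\mid X_i=x]=E\phi+\phi_i(x),$$
$$E[\phi\mid X_i=x,X_j=y]=E\phi+\phi_i(x)+\phi_j(y)+\phi_{ij}(x,y).$$
The components are orthogonal, so $\sum_iE\phi_i^2+\sum_{i<j}E\phi_{ij}^2\le1$. Put $D_i=\nabla\phi_i$. Differentiating the product measure and using (7.2), we obtain
$$\frac d{dt}E\phi=\sum_{x\in\Omega}\sum_iu_i(x)D_i(x),\qquad \sum_{x\in\Omega}\sum_i\pi_i(x)D_i(x)^2\le8\Lambda. \tag{7.3}$$

Since $\phi$ is symmetric, $E[\phi\mid X_i=x,X_j=y]$ is symmetric in $(x,y)$. Hence
$$(\phi_i-\phi_j)(y)-(\phi_i-\phi_j)(x)=\phi_{ij}(x,y)-\phi_{ij}(y,x).$$
Apply this to the pairs $(x,x+k)$ and $(x+k,x+h)$, add, square, and average over $k$. This gives
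$$(D_i-D_j)(x)^2\le\frac4h\sum_{k=1}^h\big\{\phi_{ij}(x,x+k)^2+\phi_{ij}(x+k,x)^2+\phi_{ij}(x+k,x+h)^2+\phi_{ij}(x+h,x+k)^2\big\}.$$
In each of the four terms, the arguments determine $(x,k)$. Therefore (7.2) yields
$$\sum_{i<j}\sum_{x\in\Omega}\pi_i(x)\pi_j(x)(D_i-D_j)(x)^2\le\frac{64\Lambda^2}h\sum_{i<j}E\phi_{ij}^2\le\frac{64\Lambda^2}h. \tag{7.4}$$

Write $f=\sum_i\pi_i$ and $u=\sum_iu_i$. At each $x\in\Omega$,
$$\sum_iu_iD_i=\frac uf\sum_i\pi_iD_i+\sum_{i<j}\frac{u_i\pi_j-u_j\pi_i}{f}(D_i-D_j),$$
and
$$\sum_{i<j}\frac{(u_i\pi_j-u_j\pi_i)^2}{f^2\pi_i\pi_j}\le4\zeta^2\sum_{i<j}\frac{\pi_i\pi_j}{f^2}\le2\zeta^2 .$$
Sum over $x$ and apply the Cauchy–Schwarz inequality with (7.3) and (7.4):
$$\Big|\frac d{dt}E\phi\Big|\le\Big(8\Lambda\sum_{x\in\Omega}\frac{u(x)^2}{f(x)}\Big)^{1/2}+\Big(\frac{128\Lambda^2\zeta^2|\Omega|}h\Big)^{1/2}.$$
This proves the theorem. ∎

### 7.2. Proof of Proposition 2

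We show that the likelihood ratio of $P$ to $Q^{\mathrm e}$ is nearly a function of finitely many linear statistics, and then approximate that function by exponentials. In this proof, $o_p$ and $O_p$ hold under both $P$ and $Q$. Put $b_{ij}=\beta_i+\beta_j$.

*Step 1: Two tilts.* For $\|s\|_\infty\le1$, let $V(s)$ be the covariance matrix of the degrees at parameter $\beta+s$. Its off-diagonal entries $\sigma'(b_{ij}+s_i+s_j)$ lie in $[c,1/4]$. Its diagonal entry $v_i(s)$ is the sum of the other entries in row $i$. Write $v_i=v_i(0)$.

Any matrix $V$ of this form satisfies $x^\top Vx=\sum_{i<j}V_{ij}(x_i+x_j)^2\ge cn\|x\|_2^2$. If $D$ is its diagonal part and $V^\circ=V-D$, then
$$V^{-1}=D^{-1}-D^{-1}V^\circ D^{-1}+D^{-1}V^\circ V^{-1}V^\circ D^{-1}.$$
It follows that
$$V^{-1}=D^{-1}+O(n^{-2})\ \text{ entrywise},\qquad \|V^{-1}\|_{\infty\to\infty}\le C/n. \tag{7.5}$$

We work on the box $\|d-\mu\|_\infty\le2\sqrt{n\ell}$. By Hoeffding's inequality it has probability $1-o(1)$ under both laws. On the box, define $s$ and $\theta$ by
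$$d_i=\sum_{j\ne i}\sigma(b_{ij}+s_i+s_j)=\sum_{j\ne i}\sigma(b_{ij}+\theta_i).$$
Both exist and have sup norm $O(\sqrt{\ell/n})$. For $\theta$ this is one-dimensional calculus. For $s$, solve $\dot s=V(s)^{-1}(d-\mu)$ from $s=0$ for unit time, using (7.5).

Let $\psi_{ij}(x)=\int_0^x\{\sigma(b_{ij}+t)-\sigma(b_{ij})\}\,dt$, and put
$$U(x)=x\cdot(d-\mu)-\sum_{i<j}\psi_{ij}(x_i+x_j),$$
$$\Phi(x)=\sum_{i<j}\{\psi_{ij}(x_i+x_j)-\psi_{ij}(x_i)-\psi_{ij}(x_j)\}.$$
If $P_s$ denotes the law of the degrees at $\beta+s$, then
$$P(d)=e^{-U(s)}P_s(d),\qquad Q(d)=e^{-U(\theta)-\Phi(\theta)}Q_\theta(d).$$
Both $P_s$ and $Q_\theta$ have mean $d$. Equivalently, $s$ maximizes $U$ and $\theta$ maximizes $U+\Phi$.

*Step 2: Local limit formulas.* We use Theorem 1.4 of Barvinok and Hartigan (2013), which reads as follows in our notation. Suppose the edge probabilities at $\beta+s$ are bounded away from $0$ and $1$, and the mean degree sequence $d$ is integral with even sum. Then, uniformly,
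$$P_s(d)=(2+o(1))\,(2\pi)^{-n/2}\det V(s)^{-1/2}\,e^{\mathcal E(s)},\qquad \mathcal E=-\tfrac12Ef_3^2+Ef_4 .$$
Here $f_r=\frac1{r!}\sum_{i<j}\sigma^{(r-1)}(b_{ij}+s_i+s_j)(Z_i+Z_j)^r$ and $Z\sim N(0,V(s)^{-1})$.

By (7.5), $\operatorname{Cov}(Z_i+Z_j,Z_k+Z_l)$ is $O(n^{-1})$ if the two pairs meet and $O(n^{-2})$ otherwise. Along the segment from $0$ to $s$, the derivative of $V^{-1}$ is $-V^{-1}\dot VV^{-1}$. So the derivatives of these covariances obey the same bounds multiplied by $\|s\|_\infty$. For centered jointly normal $X,Y$ we have
$$EX^4=3(EX^2)^2,\qquad EX^3Y^3=9\,EX^2\,EY^2\,EXY+6(EXY)^3 .$$
There are $O(n^3)$ pairs of edges that meet and $O(n^4)$ that do not. Summing gives $\mathcal E(s)-\mathcal E(0)=O(\|s\|_\infty)$. Likewise, the derivative of $\log\det V-\sum_i\log V_{ii}$ along the segment is $\operatorname{tr}\{(V^{-1}-D^{-1})\dot V\}=O(\|s\|_\infty)$.

For $Q_\theta$ we use the classical local Edgeworth expansion [Petrov (1975), Chapter VII]. Consider a sum of $n-1$ independent Bernoulli variables whose probabilities are bounded away from $0$ and $1$, with cumulants $k_r$ and an integer mean. Uniformly, it equals its mean with probability
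$$(2\pi k_2)^{-1/2}\Big\{1+\frac{k_4}{8k_2^2}-\frac{5k_3^2}{24k_2^3}+O(n^{-3/2})\Big\}.$$
For coordinate $i$ of $Q_\theta$, the variance is $w_i=\sum_{j\ne i}\sigma'(b_{ij}+\theta_i)$. The two fractions differ from their values at $\theta_i=0$ by $O(|\theta_i|/n)$.

Combining these facts, for $d$ in the box with even sum,
$$\log\frac{P(d)}{Q^{\mathrm e}(d)}=\mathrm{const}_n+\Phi(\theta)-\{U(s)-U(\theta)\}-\frac12\sum_i\log\frac{v_i(s)}{w_i}+o(1). \tag{7.6}$$

*Step 3: Reduction to linear statistics.* Extend $\sigma$ from $[-2L,2L]$ to a smooth periodic function, of period $2\pi/\omega$ say. Its Fourier series gives, for $r=1,2,3$,
$$\sigma^{(r)}(b_{ij})=\sum_{k\in\mathbb Z}\hat\sigma_{r,k}\,e_k(i)e_k(j),\qquad e_k(i)=\exp(\sqrt{-1}\,k\omega\beta_i).$$
The numbers $\Gamma_k=\sum_{r=1}^3|\hat\sigma_{r,k}|$ are summable and do not depend on $n$.

Put $\xi_i=(d_i-\mu_i)/v_i$ and $\lambda_k=\sum_ie_k(i)\xi_i$. Then $E|\lambda_k|^2\le C$ under both laws. Call a variable *affine* if it has the form $a_*+\sum_ka_k\lambda_k$, with nonrandom coefficients satisfying $|a_*|\le C$ and $|a_k|\le C\Gamma_k$. All such variables are bounded by $C(1+\sum_k\Gamma_k|\lambda_k|)=O_p(1)$.

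Inverting the equation for $\theta_i$ gives $\theta_i=\xi_i+a_i'\xi_i^2+O(|\xi_i|^3)$, with $a_i'$ bounded and nonrandom. On the box, $\sum_i|\xi_i|^3=o(1)$. By (7.1), a linear combination of the $\xi_i^2$ with bounded coefficients has bounded mean and variance $O(1/n)$, under both laws. Therefore, for $r=1,2,3$,
$$M_{r,k}:=\sum_ie_k(i)\theta_i^r=\text{(bounded constant)}+\mathbf 1_{\{r=1\}}\lambda_k+\text{error}, \tag{7.7}$$
where the error tends to zero in $L^2$ on the box, uniformly in $k$. By the Fourier expansion, each sum $\sum_{j\ne i}\sigma^{(q)}(b_{ij})\theta_j^r$ with $1\le q,r\le3$ is then affine up to $o_p(1)$, uniformly in $i$.

We now treat the three random terms of (7.6).

(i) Since $n^2\|\theta\|_\infty^5\to0$, Taylor's formula gives
$$\Phi(\theta)=\sum_{q,r\ge1,\ q+r\le4}\frac1{2\,q!\,r!}\sum_{i\ne j}\sigma^{(q+r-1)}(b_{ij})\theta_i^q\theta_j^r+o(1).$$
Including the terms $i=j$ changes this by a constant plus $o_p(1)$. The inner sum then becomes $\sum_k\hat\sigma_{q+r-1,k}M_{q,k}M_{r,k}$, to which (7.7) applies.

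(ii) Let $g$ be the gradient of $\Phi$ at $\theta$. Then
$$g_i=\sum_{j\ne i}\{\sigma(b_{ij}+\theta_i+\theta_j)-\sigma(b_{ij}+\theta_i)\}
=\sum_{j\ne i}\{\sigma'(b_{ij})\theta_j+\sigma''(b_{ij})(\tfrac12\theta_j^2+\theta_i\theta_j)\}+o(1).$$
So $g_i$ is affine up to $o_p(1)$, uniformly in $i$. The gradient of $U$ is $-g$ at $\theta$ and zero at $s$. Hence $s-\theta=-\tilde V^{-1}g$, where $\tilde V$ is the average of $V$ over the segment between them. By (7.5), $\|\tilde V^{-1}-V(0)^{-1}\|_{\infty\to\infty}=o(1/n)$. Thus $n(s_i-\theta_i)$ is also affine up to $o_p(1)$, uniformly in $i$. Expanding $U$ about $s$ gives
$$U(s)-U(\theta)=\tfrac12(s-\theta)^\top V(0)(s-\theta)+o_p(1).$$
Up to $o_p(1)$, this is a combination of products of two affine variables. Its total weight is $\sum_{i,j}V_{ij}(0)/(2n^2)=O(1)$.

(iii) We have, uniformly in $i$,
$$v_i(s)-w_i=\sum_{j\ne i}\{\sigma'(b_{ij}+\theta_i+\theta_j)-\sigma'(b_{ij}+\theta_i)\}+\sum_{j\ne i}\sigma''(b_{ij})(s_i-\theta_i+s_j-\theta_j)+o_p(1).$$
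The first sum expands in the same way as $g_i$, and the second is covered by (ii). So $v_i(s)-w_i$ is affine up to $o_p(1)$. The same is then true of
$$\sum_i\log\frac{v_i(s)}{w_i}=\sum_i\frac{v_i(s)-w_i}{v_i}+o_p(1).$$

Let $R=P/Q^{\mathrm e}$, on the vectors with even sum. We have shown that
$$\log R=C_n+\operatorname{Re}\Big(\sum_ka_k\lambda_k+\sum_{k,k'}a_{kk'}\lambda_k\lambda_{k'}\Big)+o_p(1). \tag{7.8}$$
Here $C_n$ and the coefficients are nonrandom, and the coefficients are dominated by fixed summable arrays.

*Step 4: Approximation by tilts.* The measure $Q^{\mathrm e}$ is at most $2Q$ and has mass $1+o(1)$. So $\log R-C_n$ is tight under both $P$ and $Q^{\mathrm e}$. There is then a set of mass at least $1/2$ under both on which it is bounded, and this forces $C_n=O(1)$. Consequently $R$ is tight under $P$.

Pass to a subsequence along which $C_n$ and all coefficients converge, and the finite-dimensional laws of $(\lambda_k)$ under $Q$ converge. First cap $R$ at a large constant $R_0$. This costs at most $P(R>R_0)$ in $L^1(Q^{\mathrm e})$. Then truncate the series in (7.8) to $|k|,|k'|\le k_0$, with $k_0$ large. We obtain a fixed bounded continuous function $\chi$ of $\lambda=(\operatorname{Re}\lambda_k,\operatorname{Im}\lambda_k)_{|k|\le k_0}$ such that
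$$\limsup_n\int|R-\chi(\lambda)|\,dQ^{\mathrm e}\le\zeta/2 .$$

Under $Q$, the vector $\lambda$ is uniformly sub-Gaussian by Hoeffding's inequality. Its limit law $\nu$ therefore has all exponential moments. The functions $e^{u\cdot\lambda}$, for real vectors $u$, span a dense subspace of $L^1(\nu)$. Indeed, a bounded function orthogonal to all of them defines a signed measure with zero Laplace transform, and so vanishes.

Choose a finite combination of these functions within $\zeta/4$ of $\chi$ in $L^1(\nu)$. By uniform integrability, the same bound holds in $L^1(Q)$ in the limit. Finally, $e^{u\cdot\lambda}Q$ is a convergent constant times $Q_t$, for some $t$ with $\|t\|_\infty=O(1/n)$. Since $Q^{\mathrm e}\le2Q$, the proposition follows. ∎

### 7.3. Proof of Theorem 2

Privacy holds because only step 1 of Algorithm 2 reads the graph. Write $\varepsilon=\varepsilon_n$ and $\kappa=\kappa_n$. By (4.1),
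$$\eta=\tau\ell^4\le4\kappa^{-1/2}\ell^{-5},\qquad \varepsilon h\ge\ell^{9/2},\qquad a\le n. \tag{7.9}$$

Call a product law on $\mathbb Z^n$ *regular* if it has two properties:

- each coordinate is a sum of $n-1$ independent Bernoulli variables with probabilities in $[\sigma(-2L-1),\sigma(2L+1)]$;
- the $n$ means can be covered by at most $\kappa$ intervals of length $\sqrt n$.

**Lemma 1.** *Let $X$ have a regular law, and run steps 1–4 of Algorithm 2 with $X$ in place of $d$. Then $\mathrm{TV}(\bar y,\bar X)\le C\ell^{-3/2}$.*

*Proof.* Let $p_i$ and $r_i$ be the p.m.f.s of $X_i$ and $z_i$, and let $\mu_i=EX_i$. Call a quantity *negligible* if it is $O(n^{-b})$ for every $b$.

*Step 1: Local comparability.* By Hoeffding's inequality, $\Pr(|X_i-\mu_i|>3\sqrt{n\ell})\le2n^{-18}$. By (7.9), $\Pr(|z_i-X_i|>h)$ is negligible.

For an integer $x$ with $|x-\mu_i|\le4\sqrt{n\ell}$, let $\theta(x)=O(\sqrt{\ell/n})$ be the tilt of $p_i$ that has mean $x$. If a sum of independent Bernoulli variables has an integer mean, that mean is a mode [Darroch (1964)]. Applying this to the tilts at $x$ and $x+1$ gives
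$$-\theta(x+1)\le\log\frac{p_i(x+1)}{p_i(x)}\le-\theta(x).$$
Since $mh=O(\sqrt{n/\ell})$, we obtain $p_i(x')\le Cp_i(x)+2n^{-18}$ for all integers with $|x-x'|\le5mh$. Averaging over the noise gives
$$g(x')\le Cg'(x)+Cn^{-18}\qquad\text{for }g,g'\in\{p_i,r_i\},\ |x-x'|\le3mh. \tag{7.10}$$

*Step 2: The noise as a flow.* Let $\mathcal F$ denote the Fourier transform, with $\omega\in[-\pi,\pi]$. The function $\mathcal FT$ takes values in $[0,1]$, has average $T(0)=1/h$, and satisfies $1-\mathcal FT\le h^2\omega^2$. Hence $0\le\mathcal FS\le m$, and
$$\|K\|_\infty\le m/h,\qquad\|H\|_\infty\le m^2/h. \tag{7.11}$$
Both kernels vanish outside $[-2mh,2mh]$.

Next, $|\mathcal Fp_i|\le e^{-cn\omega^2}$, which in particular gives $\|p_i\|_\infty\le Cn^{-1/2}$. Both $1-\mathcal FK$ and $1-(\mathcal FK)^2$ lie between $0$ and $2(h^2\omega^2)^m$. Moreover
$$\sup_\omega\,(h^2\omega^2)^me^{-cn\omega^2}\le\Big(\frac{h^2m}{cn}\Big)^m\le(C\ell^{-2})^m,$$
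which is negligible. So $p_i-K*p_i$ and $p_i-K*K*p_i$ are negligible in sup norm. They are supported on $O(n)$ points, so they are negligible in $L_1$ norm too. By convolution, the same holds with $r_i$ in place of $p_i$.

Let $\Delta g(x)=g(x+1)-2g(x)+g(x-1)$. The noise has characteristic function $\{1+a(2-2\cos\omega)\}^{-1}$, so $p_i=r_i-a\Delta r_i$ exactly. Also $K*K=T*H$, and $\Delta(T*g)=-h^{-2}\partial\nabla g$ for every $g$. Therefore, up to an error that is negligible in $L_1$,
$$p_i=r_i+\partial J_i,\qquad\text{where }J_i=\tau\nabla(H*r_i). \tag{7.12}$$

*Step 3: Estimating the total flow.* On $\mathcal X=\{0,\dots,n-1\}$, put $\pi_i=(1-n^{-2})p_i+n^{-3}$. Let $\Omega$ be the set of integers within $4\sqrt{n\ell}$ of some $\mu_i$. Then $\Omega$ and $\Omega+h$ lie in $\mathcal X$, and
$$|\Omega|/h\le C\kappa\ell^2. \tag{7.13}$$
By (7.10), the $\pi_i$ satisfy the comparability hypothesis of Theorem 1 with $\Lambda=C$. By (7.10) and (7.11), for $x\in\Omega$ and $|x'-x|\le3mh$,
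$$r_i(x')\le C\pi_i(x),\qquad |J_i(x)|\le C\tau\ell^3\pi_i(x). \tag{7.14}$$

Put
$$f=\sum_{i=1}^n\pi_i,\qquad f_B=\sum_{i\in B}\pi_i,\qquad F=\sum_{i\in B}r_i,\qquad J=\sum_{i\in B}J_i .$$
Call $x\in\Omega$ *dense* if $hf(x)\ge\ell^5$. Let $\hat F$ and $\hat J$ be computed from the reference $z_A$. For dense $x$ and $x'\in\{x,x+h\}$,
$$\hat F(x')-K*F(x')=\sum_{i=1}^n\{\mathbf 1_{i\in A}K(x'-z_i)-\mathbf 1_{i\in B}\,K*r_i(x')\}.$$
Over the randomness of both the split and $z$, the summands are independent, centered and bounded by $m/h$. By (7.11) and (7.14), their total variance is at most $Cm^3f(x)/h$. With $H$ in place of $K$, the two bounds are $m^2/h$ and $Cm^5f(x)/h$.

Bernstein's inequality and a union bound now give an event of probability $1-O(n^{-2})$, determined by $(A,z_A)$, on which every dense $x$ satisfies
$$|\hat F(x')-F(x')|\le C\ell^2\sqrt{\frac{f(x)}h},\qquad|\hat J(x)-J(x)|\le C\tau\ell^3\sqrt{\frac{f(x)}h},\qquad f_B(x)\ge\frac{f(x)}3. \tag{7.15}$$
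For the last inequality we used $\pi_i(x)\le C/h$.

On this event, (7.10) gives $F(x')\ge cf(x)$ at dense $x$. Since $\ell^2\sqrt{f(x)/h}\le\ell^{-1/2}f(x)$, also $\hat F(x')\ge cf(x)$. In addition, $|\hat J(x)|\le C\tau\ell^3f(x)$. The cap $\eta=\tau\ell^4$ in Algorithm 1 is therefore inactive at dense $x$, and
$$\rho_+(x)\hat F(x)-\rho_-(x)\hat F(x+h)=\hat J(x). \tag{7.16}$$

*Step 4: The first repair.* Condition on a value of $(A,z_A)$ in this event. The variables $y_i$, $i\in B$, are independent. By (7.12), the p.m.f. of $y_i$ is $p_i+\partial u_i$ up to a negligible $L_1$ error, where
$$u_i(x)=\rho_+(x)r_i(x)-\rho_-(x)r_i(x+h)-J_i(x).$$
By (7.14), $|u_i|\le C\eta\pi_i$ on $\Omega$. Outside $\Omega$, the $L_1$ norm of $u_i$ is $O(n^{-18})$, by the tail bounds of Step 1 and because $\tau\|H\|_1\le1$. So replacing $p_i$ by $\pi_i$ and $u_i$ by $u_i\mathbf 1_\Omega$ changes the two product laws by $O(1/n)$ in total variation.

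Let $u=\sum_{i\in B}u_i$. At dense $x$, (7.16) gives
$$u(x)=\rho_+(x)(F-\hat F)(x)-\rho_-(x)(F-\hat F)(x+h)+(\hat J-J)(x).$$
By (7.15), $u(x)^2/f_B(x)\le C\eta^2\ell^4/h$ there. At the other points of $\Omega$,
$$u(x)^2/f_B(x)\le C\eta^2f_B(x)\le C\eta^2\ell^5/h .$$
Theorem 1, (7.13) and (7.9) now bound the conditional distance between $\bar y_B$ and $\bar X_B$ by
$$C\eta\ell^{5/2}\sqrt{|\Omega|/h}+C/n\le C\eta\sqrt\kappa\,\ell^{7/2}+C/n\le C\ell^{-3/2}.$$

*Step 5: The second repair.* We have shown that $(A,z_A,\bar y_B)$ is within $C\ell^{-3/2}$ of $(A,z_A,\bar X_B)$ in total variation. The pair $(\bar y_A,\bar y_B)$ is obtained from this triple by a Markov kernel. We may therefore replace $y_B$ by $X_B$ at this cost.

After the replacement, $(A,z')$ has the law of $(A,z_B)$. Given $(A,X_B,z')$, the pairs $(X_i,z_i)$ with $i\in A$ are still independent and have their original laws. So Steps 3 and 4 apply with $A$ and $B$ exchanged. They show that $(\bar y_A,\bar X_B)$ is within $C\ell^{-3/2}$ of $(\bar X_A,\bar X_B)$. Merging the halves proves the lemma. ∎

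We return to the theorem. Let $\mathcal M$ be the Markov kernel that takes an integer vector to the sorted output of steps 1–5, and let $\mathcal S$ be the sorting map. We claim that, uniformly over regular $Q$,
$$\|Q^{\mathrm e}\mathcal M-Q^{\mathrm e}\mathcal S\|_1\to0. \tag{7.17}$$

Let $X\sim Q$. Form $X^{(i)}$ by adding one to $X_i$ if the sum of $X$ is odd. Since $p_i$ is unimodal, the law of $X^{(i)}$ differs from $Q^{\mathrm e}$ in $L_1$ by at most
$$\sum_x|p_i(x)-p_i(x-1)|=2\|p_i\|_\infty=O(n^{-1/2}).$$
Changing one input coordinate by one changes the law of $z$ by at most $\varepsilon=o(1)$ in total variation. Comparing the inputs $X$ and $X^{(1)}$ thus gives $\|Q^{\mathrm e}\mathcal M-Q\mathcal M\|_1\to0$. By Lemma 1, $Q\mathcal M$ is within $o(1)$ of the law of the sorted $X^{(I)}$, with $I$ uniform. That law is within $o(1)$ of $Q^{\mathrm e}\mathcal S$, which proves (7.17).

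Suppose now that the loss stays bounded away from zero along some sequence $\beta\in\Theta_n(\kappa_n)$. Pass to the subsequence of Proposition 2 and fix $\zeta>0$. We have $|\mu_i-\mu_j|\le n|\beta_i-\beta_j|/4$, and a tilt of size $O(1/n)$ moves each mean by $O(1)$. So each $Q_{t_j}$ is regular for large $n$. Markov kernels are linear and contract the $L_1$ norm, so (7.17) gives
$$\limsup_n\|P\mathcal M-P\mathcal S\|_1\le2\zeta .$$
Since $\zeta$ is arbitrary, Proposition 1 shows that the loss tends to zero along the subsequence. This contradiction proves the theorem. ∎

### 7.4. Proof of Theorem 3

Let $Y$ be the degree partition of the released graph. It suffices to separate the laws of $Y$ and $\bar d$. We choose $\beta$ at random so that the largest degrees can be identified from their ranks. Privacy forces errors in these degrees, and a quadratic test detects them.

*Step 1: The prior.* Let $k=\lfloor c_0\min\{\kappa_n,\sqrt{n/\ell}\}\rfloor$, which tends to infinity. For $i\le k$, put
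$$\beta_i=b_i+N_i/\sqrt n,\qquad b_i=C_0(k+1-i)\sqrt{\ell/n},$$
where the $N_i$ are independent standard normal variables. Put $\beta_i=0$ for $i>k$. Choose $C_0$ large and then $c_0\le1/2$ small, both depending only on $L$.

With probability $1-o(1)$, $\max_i|N_i|\le2\sqrt\ell$. In that case $\beta\in\Theta_n(\kappa_n)$, and for $i\le k$,
$$\mu_i-\mu_{i+1}\ge(n-2)\sigma'(2L)(\beta_i-\beta_{i+1})\ge3\sqrt{n\ell}.$$
By Hoeffding's inequality, all degrees are within $\sqrt{n\ell}$ of their means with probability $1-o(1)$. Hence
$$\Pr(\bar d_i=d_i\text{ for all }i\le k)\to1. \tag{7.18}$$

*Step 2: Privacy forces errors.* Let $W=(Y_i-d_i)_{i\le k}$ and $\varepsilon'=\varepsilon_n+\delta_n$. On graphs that differ in one edge, the output laws are within $\varepsilon'$ in total variation.

Fix $i\le k$. Condition on a value $\beta\in[-L,L]^n$ and on all edges except those from $i$ to $\{k+1,\dots,n\}$. These remaining edges are i.i.d. Their number has a binomial p.m.f. $q$, with $\|q\|_\infty\le Cn^{-1/2}$. Let $M_j$ be the p.m.f. of $Y_i$ given that this number is $j$. A uniform $j$-subset and a uniform $(j+1)$-subset can be coupled to differ in one element, so $\|M_j-M_{j+1}\|_1\le2\varepsilon'$.

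Up to a shift, $W_i$ has conditional p.m.f. $\nu(x)=\sum_jq(j)M_j(x+j)$. Therefore
$$2\|\nu\|_\infty\le\sum_x|\nu(x+1)-\nu(x)|\le\sum_j\|q(j)M_j-q(j+1)M_{j+1}\|_1\le2\varepsilon'+Cn^{-1/2}.$$
By the hypothesis, and because $k\to\infty$, we can choose $t=t_n\to\infty$ with
$$t\,(\varepsilon'+n^{-1/2})\to0,\qquad \frac{kt^2}{n\sqrt k}\to\infty .$$
Then $\Pr(|W_i|\le t)\to0$ uniformly in $i\le k$. Markov's inequality, applied to the number of such $i$, gives
$$\Pr(\|W\|_2^2\ge kt^2/2)\to1. \tag{7.19}$$

*Step 3: The test.* For $x\in\mathbb Z^n$, define $\xi(x)\in\mathbb R^k$ by
$$\xi_i(x)=x_i-\mu_i(\beta)-n(\beta_i-b_i).$$
The vector $\xi=\xi(d)$ is the gradient of the log posterior density of $(\beta_1,\dots,\beta_k)$ given $G$. The negative Hessian is $nI+\operatorname{Cov}_\beta(d_1,\dots,d_k)$, which is at most $2nI$ for every $\beta$. The posterior has Gaussian tails, so integration by parts gives $E[\xi\xi^\top\mid G]\preceq2nI$.

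Given $G$, the output $Y$ is independent of $\beta$. Hence
$$E[\langle\xi,W\rangle^2\mid G,Y]\le2n\|W\|_2^2 .$$
Now $\xi(Y)=\xi+W$ and $kt^2/n\to\infty$. By Chebyshev's inequality and (7.19), with probability $1-o(1)$,
$$\|\xi(Y)\|_2^2\ge\|\xi\|_2^2+\tfrac12\|W\|_2^2\ge\|\xi\|_2^2+kt^2/4. \tag{7.20}$$

On the other hand, $\xi_i=d_i-\mu_i-\sqrt nN_i$. By (7.1),
$$\operatorname{Var}(\|\xi\|_2^2\mid\beta)\le Cn^2\Big(k+\sum_{i\le k}N_i^2\Big).$$
Writing $m(\beta)=E[\|\xi\|_2^2\mid\beta]$, we obtain
$$\|\xi\|_2^2=m(\beta)+O_p(n\sqrt k)=m(\beta)+o_p(kt^2). \tag{7.21}$$

Let $\mathcal A_\beta=\{x:\|\xi(x)\|_2^2>m(\beta)+kt^2/8\}$. By (7.18) and (7.21), $\Pr(\bar d\in\mathcal A_\beta)\to0$. By (7.20) and (7.21), $\Pr(Y\in\mathcal A_\beta)\to1$. The prior average of $\mathcal L(\mathcal Q_n,\beta)$ therefore tends to one. Since the prior gives $\Theta_n(\kappa_n)$ probability $1-o(1)$, the theorem follows. ∎

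For Remark 3 of Section 5, let $Y$ be the labeled degree sequence of the output. Then (7.18) is not needed, and we may take $b_i=0$ and $k=\lfloor n/2\rfloor$. Steps 2 and 3 are unchanged and apply whenever $\varepsilon'=o(n^{-1/4})$.

## References

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Barvinok, A. and Hartigan, J. A. (2013). The number of graphs and a random graph with a given degree sequence. *Random Structures Algorithms* **42** 301–348.

Chang, J., Hu, Q., Kolaczyk, E. D., Yao, Q. and Yi, F. (2024). Edge differentially private estimation in the β-model via jittering and method of moments. *Ann. Statist.* **52**. arXiv:2112.10151.

Chatterjee, S., Diaconis, P. and Sly, A. (2011). Random graphs with a given degree sequence. *Ann. Appl. Probab.* **21** 1400–1435.

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **35** 1317–1321.

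Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography* 265–284.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

Fan, Y., Zhang, H. and Yan, T. (2020). Asymptotic theory for differentially private generalized β-models with parameters increasing. arXiv:2002.12733.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hay, M., Li, C., Miklau, G. and Jensen, D. (2009). Accurate estimation of the degree distribution of private networks. In *IEEE International Conference on Data Mining* 169–178.

Hillebrand, Q., Imola, J., Pagh, R. and Sejer, S. (2026). Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502.

Karwa, V. and Slavković, A. (2016). Inference using noisy degrees: Differentially private β-model and synthetic graphs. *Ann. Statist.* **44** 87–112.

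Liang, T. (2025). Distributional shrinkage I: Universal denoiser beyond Tweedie's formula. arXiv:2511.09500.

Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

Mandal, B. and Nandy, S. (2026). Privacy utility trade offs for parameter estimation in degree heterogeneous higher order networks. arXiv:2602.03948.

McKay, B. D. and Wormald, N. C. (1997). The degree sequence of a random graph. I. The models. *Random Structures Algorithms* **11** 97–117.

Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer.

Raskhodnikova, S., Sivakumar, S., Smith, A. and Swanberg, M. (2021). Differentially private sampling from distributions. In *Advances in Neural Information Processing Systems* **34**. arXiv:2211.08193.
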